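\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\tv}[1]{\left\Vert #1\right\Vert _{\mathrm{TV}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Uniform Ergodicity for Brownian Motion in a Strongly Convex Set:\\ An Exact Comparison with the Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex set in $\R^n$, $n\ge2$, is $R$-strongly convex if its closure is an intersection of balls of radius $R$. For a smooth boundary, this means that all principal curvatures are at least $1/R$. We prove that, among such sets, normally reflected Brownian motion forgets its starting point most slowly in the ball of radius $R$. Precisely, in every dimension and at every positive time, the largest total variation distance between the laws from two starting points is maximized by this ball, and only by it. The proof compares the mirror coupling with a two-dimensional diffusion. It also covers transport distances with concave cost, and it bounds the distance to equilibrium optimally within a factor of 2. If the diameter is in addition at most $d\le 2R$, we show that the worst possible mixing time is of order $(Rd/n)\log(1+nd/R)$, with universal constants. No smoothness of the boundary is needed.
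\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$, $n\geq2$, be a nonempty bounded open convex set, and let $\{X_t\}_{t\ge0}$ be Brownian motion in $\bar\Omega$ with normal reflection at $\partial\Omega$. Write $p(t,x,\cdot)$ for the law of $X_t$ when $X_0=x$, write $\sigma$ for the uniform distribution on $\Omega$, and put $\tv\mu=\sup_A|\mu(A)|$. The speed at which the process forgets its initial condition is measured by
\[
D_\Omega(t)=\sup_{x,y\in\bar\Omega}\tv{p(t,x,\cdot)-p(t,y,\cdot)},\qquad
\tmix(\Omega)=\inf\Big\{t:\ \sup_{x\in\bar\Omega}\tv{p(t,x,\cdot)-\sigma}\le\tfrac14\Big\}.
\]
Loper \cite{loper} compared this process with a one-dimensional one. If $\Omega$ has diameter $d$, the main bound of that paper can be written as
\begin{equation}\label{eq:loper}
\tv{p(t,x,\cdot)-p(t,y,\cdot)}\le
\PP\left(\begin{array}{c}\text{reflected Brownian motion in }[-d/2,d/2],\\ \text{started at }|x-y|/2,\text{ has not hit }0\text{ by time }t\end{array}\right).
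\end{equation}
This is a finite-time counterpart of the Payne--Weinberger inequality \cite{pw}. Related one-dimensional comparisons are due to Chen and Wang \cite{cw} and to Andrews and Clutterbuck \cite{ac}.

Equation \ref{eq:loper} gives a mixing time of order at most $d^2$ in every dimension. That is the right answer for a thin rod, but it is far too large for a high-dimensional ball. Loper pointed out this discrepancy and closed with two questions. Can further knowledge of $\Omega$ be used to improve the bound? Can a diffusion in two or three dimensions succeed where the one-dimensional comparison is weak?

The natural further knowledge is a lower bound on the curvature of the boundary. We call $\Omega$ \emph{$R$-strongly convex} if $\bar\Omega$ is an intersection of closed balls of radius $R$. Three lines of earlier work bear on such sets.
\begin{enumerate}
\item Uniform convexity forces concentration of measure \cite{gm}, and boundary curvature improves gradient estimates through the local time at the boundary \cite{hsu,wang}. These tools detect a gain with the dimension, but they do not identify a worst case.
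\item The ball is known to be extremal for some static quantities. Xia and Xiong \cite{xx} proved this for the first Steklov eigenvalue. The recent preprint \cite{iso} proves it for the normalized relative isoperimetric profile in dimension three. Both results extend to suitable manifolds of non-negative curvature.
\item One might try to use the fact that $\Omega$ lies inside a ball of radius $R$. Some domain monotonicity is available for the Neumann heat kernel \cite{kendall}, although it fails for general convex pairs \cite{bb}. For mixing, inclusion cannot be enough, because the ball contains thin rods.
\end{enumerate}
We know of no earlier result that identifies the worst case in this class at a finite time. We will do so here, and the answer is given by a two-dimensional diffusion.

Let $B$ be the open ball of radius $R$ about the origin. Let $\xi$ be reflected Brownian motion in $B$, and let $\tau^*$ be the first time at which its first coordinate $\xi^1$ vanishes. For $z,h\ge0$ with $z^2+h^2\le R^2$, define
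\[
G(t,z,h)=\PP\big(\tau^*>t\ \big|\ \xi_0=(z,h,0,\dots,0)\big).
\]
The first coordinate of $\xi$ and its distance from the first axis together form a diffusion. Thus $G$ can be computed on a quarter disc, whatever the value of $n$. It solves
\[
\partial_tG=\tfrac12\Big(G_{zz}+G_{hh}+\frac{n-2}{h}G_h\Big),
\]
with initial value $1$, value $0$ on $\{z=0\}$, and Neumann conditions on the rest of the boundary.

To a pair of distinct points $x,y\in\bar\Omega$ we attach two numbers. The first is half their distance. The second is the \emph{depth} of the line through them, by which we mean its distance from the nearest supporting hyperplane parallel to it:
\[
\delta(x,y)=\min_{|\theta|=1,\ \theta\perp x-y}\ \max_{q\in\bar\Omega}\ \ip{q-x}{\theta}.
\]

\begin{thm}\label{thm:main}
Let $n\ge2$ and let $\Omega\subset\R^n$ be $R$-strongly convex, with diameter $d$. For distinct $x,y\in\bar\Omega$ put $z=|x-y|/2$ and $h=R-\delta(x,y)$. Then $h\ge0$, $z^2+h^2\le R^2$, and for every $t>0$,
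\begin{equation}\label{eq:main}
\tv{p(t,x,\cdot)-p(t,y,\cdot)}\le G(t,z,h)\le G(t,z,0).
\end{equation}
The first inequality is an equality if $\Omega=B$ and $|x|=|y|$. Consequently
\begin{equation}\label{eq:worst}
\sup_{x\in\bar\Omega}\tv{p(t,x,\cdot)-\sigma}\le D_\Omega(t)\le G(t,d/2,0)\le G(t,R,0)=D_B(t).
\end{equation}
If $D_\Omega(t)=D_B(t)$ for a single $t>0$, then $\Omega$ is a ball of radius $R$.
\end{thm}

The proof is given in Section 3. The bound $G(t,|x-y|/2,0)$ is the right side of Equation \ref{eq:loper} with the interval replaced by the $n$-dimensional ball. The finer bound $G(t,z,h)$ also takes account of where the two points lie in $\Omega$.

For $D_\Omega$ nothing is lost, in any dimension or at any time. For the distance to $\sigma$, the bound $G(t,R,0)$ is optimal within a factor of 2, by the triangle inequality in $B$. The exact comparison also holds for every transport distance with concave cost (Corollary \ref{cor:transport}). Finally, $D_\Omega(t)$ decays exponentially at a rate equal to half the first nonzero Neumann eigenvalue $\mu_1(\Omega)$, so the limit $t\to\infty$ gives $\mu_1(\Omega)\ge\mu_1(B)$.

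The proof uses the same mirror coupling as \cite{loper}. What is new is the second coordinate. Away from the boundary, $h$ is a maximum of Bessel processes, and this brings in the dimension. The difficulty is that the coupled particles can hit $\partial\Omega$ while the point $(z,h)$ is well inside the quarter disc, and each such collision turns the line that joins them. We show that these collisions decrease $z$ and never decrease the ratio $h/z$. This matches the monotonicity properties of $G$.

When $R$ is much larger than $d$, Equation \ref{eq:loper} becomes the better bound. Our second result describes the whole transition between the two situations.

\begin{thm}\label{thm:law}
For $n\ge2$ and $0<d\le2R$, let $T(n,R,d)$ be the supremum of $\tmix(\Omega)$ over all $R$-strongly convex sets $\Omega\subset\R^n$ of diameter at most $d$. Put $\Lambda=(n-1)d/R$. There are universal constants $c_1,c_2>0$ such that
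\[
c_1\,d^2\,\frac{\log(1+\Lambda)}{\Lambda}\le T(n,R,d)\le c_2\,d^2\,\frac{\log(1+\Lambda)}{\Lambda}.
\]
Moreover $T(n,R,d)=\big(\tfrac12+o(1)\big)\,d^2\Lambda^{-1}\log\Lambda$ as $\Lambda\to\infty$, uniformly in $n,R,d$.
\end{thm}

The proof is given in Section 4. Curvature therefore improves on the order $d^2$ exactly when it is much larger than $1/(nd)$. For an example, take the bodies of constant width $d$, which are the maximal sets of diameter $d$. They are $d$-strongly convex \cite{eggleston}, so all of them mix within time $(\frac12+o(1))\,d^2(\log n)/n$ as $n\to\infty$.

The rest of the paper has four sections:
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{Known results.} We collect what we need about reflected Brownian motion, strongly convex sets and the mirror coupling.
\item \emph{Application of the mirror coupling.} We prove the two-dimensional comparison and deduce Theorem \ref{thm:main}.
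\item \emph{Application of the synchronous coupling.} We prove Theorem \ref{thm:law}, using more standard tools.
\item \emph{Conclusions.} We describe what remains open.
\end{enumerate}

\section{Known results}

A unit vector $\nu$ is an \emph{outer normal} at $x\in\partial\Omega$ if $\ip{q-x}{\nu}\le0$ for all $q\in\Omega$. A boundary point may have many outer normals.

\begin{defn}
Let $W$ be a standard Brownian motion in $\R^n$. A \emph{reflected Brownian motion in $\Omega$ driven by $W$} is a continuous adapted process $X$ with values in $\bar\Omega$ such that
\[
X_t=x+W_t-\int_0^t\nu^X_s\,dL^X_s.
\]
Here $L^X$ is continuous and non-decreasing, starts at $0$, and grows only when $X\in\partial\Omega$. The vector $\nu^X_s$ is an outer normal at $X_s$ for $dL^X$-almost every $s$.
\end{defn}

\begin{lem}\label{lem:rbm}
Let $\Omega$ be bounded, open and convex.
\begin{enumerate}
\item For each $x\in\bar\Omega$ the process $X$ exists and is pathwise unique. It is a strong Markov process with stationary law $\sigma$, and $\E L^X_t<\infty$.
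\item If $f$ is $K$-Lipschitz on $\bar\Omega$, then $\operatorname{Var}f(X_t)\le K^2t$ for every starting point.
\item $\tv{p(t,x,\cdot)-p(t,y,\cdot)}\le|x-y|/\sqrt{2\pi t}$ for all $x,y\in\bar\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
The construction is due to Tanaka \cite{tanaka}; see \cite[Section 2]{loper} for the Markov property and stationarity. To bound $\E L_t^X$, apply It\^o's formula to $|X_t-o|^2$ for a fixed $o\in\Omega$, and note that $\ip{q-o}{\nu}\ge\operatorname{dist}(o,\partial\Omega)$ for every outer normal $\nu$ at $q$.

For the second statement, add an absolutely continuous path $u$ with $u_0=0$ to $W$. By convexity, the reflection terms do not increase the distance between the old and new solutions. So $X_t$ moves by at most $\int_0^t|\dot u|\le\sqrt t\,(\int_0^t|\dot u|^2)^{1/2}$. The Gaussian Poincar\'e inequality \cite[Chapter 5]{bogachev} now gives the claim.

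The third statement follows from Equation \ref{eq:loper}, since removing the reflection at $d/2$ can only delay the visit to $0$.
\end{proof}

For an $R$-strongly convex set, let
\[
C=\{c\in\R^n:\ |q-c|\le R\text{ for all }q\in\Omega\}
\]
be the compact set of centers of the balls of radius $R$ that contain it.

\begin{lem}\label{lem:support}
Let $\Omega$ be $R$-strongly convex and let $\nu$ be an outer normal at $x\in\partial\Omega$. Then $x-R\nu\in C$. Equivalently,
\begin{equation}\label{eq:support}
\ip{x-y}{\nu}\ge\frac{|x-y|^2}{2R}\qquad\text{for all }y\in\bar\Omega.
\end{equation}
\end{lem}

\begin{proof}
See \cite[Section 3]{blnp} or \cite[Section 3.2]{schneider}. The latter also treats Blaschke's rolling theorem, by which a convex set with $C^2$ boundary is $R$-strongly convex exactly when its principal curvatures are at least $1/R$.
\end{proof}

For $x\ne y$ write $\eta=(x-y)/|x-y|$, and let $m_\eta=I-2\eta\eta^{\mathsf T}$ be the reflection in $\eta^\perp$.

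\begin{thm}[Mirror coupling]\label{thm:mirror}
Let $\Omega$ be bounded, open and convex, and let $x,y\in\bar\Omega$. The system
\[
dX_t=dW_t-\nu^X_t\,dL^X_t,\qquad dY_t=m_{\eta_t}\,dW_t-\nu^Y_t\,dL^Y_t,\qquad \eta_t=\frac{X_t-Y_t}{|X_t-Y_t|},
\]
started from $(x,y)$, has a pathwise unique solution up to the time $\tau$ at which $X$ and $Y$ meet. Set $Y_t=X_t$ for $t\ge\tau$. Then $(X,Y)$ is a continuous strong Markov process, and each component is a reflected Brownian motion in $\Omega$.
\end{thm}

\begin{proof}
The construction is that of Atar and Burdzy \cite{ab}; see also \cite{bk}. It is stated for general convex sets in \cite[Theorem 5]{loper}. Note that the system is a reflected equation in the convex set $\Omega\times\Omega$ with locally Lipschitz coefficients off the diagonal, so that \cite{tanaka} applies.
\end{proof}

If $F(x,y)$ is smooth off the diagonal, then It\^o's formula gives, before time $\tau$,
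\begin{equation}\label{eq:ito}
dF(X_t,Y_t)=d(\text{local martingale})+\tfrac12\mathcal AF\,dt-\ip{\nabla_xF}{\nu^X_t}dL^X_t-\ip{\nabla_yF}{\nu^Y_t}dL^Y_t,
\end{equation}
where
\[
\mathcal AF(x,y)=\Delta_\zeta\,F(x+\zeta,\ y+m_\eta\zeta)\big|_{\zeta=0}.
\]

\section{Application of the mirror coupling}

The argument has three parts. We first find a class of test functions that is preserved by the dynamics in the ball. We then compute the effect of a collision with $\partial\Omega$. Finally we put the two together with It\^o's formula.

Write points of $\R^n$ as $\xi=(z,w)$ with $z\in\R$ and $w\in\R^{n-1}$, and put $h=|w|$. If a function $U$ depends only on $z$ and $h$, we also write it as $U(z,h)$. The symbol $\Delta U$ always denotes its Laplacian in $\R^n$.

\begin{defn}
Let $\mathcal U$ be the set of functions $U\in C^\infty(\bar B)$ that depend only on $(z,h)$, are odd in $z$, and satisfy
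\begin{equation}\label{eq:cone}
\Delta U\le0,\qquad zU_z+hU_h\ge0,\qquad U_h\le0\qquad\text{on }\bar B\cap\{z\ge0\}.
\end{equation}
\end{defn}

The last two conditions imply $U_z\ge0$, and hence $U\ge0$, on $\{z\ge0\}$.

For $\varepsilon>0$ and $U\in C^\infty(\bar B)$, let $V=J_\varepsilon U\in C^\infty(\bar B)$ be the solution of
\[
V-\varepsilon\Delta V=U\ \text{ in }B,\qquad\partial_\nu V=0\ \text{ on }\partial B.
\]
By It\^o's formula, $V(\xi_0)=\E\,U(\xi_\Gamma)$, where $\Gamma$ is an independent exponential time of mean $2\varepsilon$. Working with exponential times saves us from compatibility conditions at time zero.

Radial monotonicity of survival probabilities was obtained by Pascu \cite{pascu} and by Ba\~nuelos, Pang and Pascu \cite{bpp}, using scaling couplings. We need it together with monotonicity in $h$, and we give a direct proof of both.

\begin{lem}\label{lem:cone}
If $U\in\mathcal U$, then $J_\varepsilon U\in\mathcal U$.
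\end{lem}

\begin{proof}
We use the following maximum principle on half balls and quarter balls. Suppose that $u$ is smooth up to the boundary, that $u-\varepsilon\Delta u\le0$, and that at almost every boundary point either $u\le0$ or $\partial_\nu u\le0$. Then $u\le0$, as one sees on multiplying by $u_+$ and integrating by parts.

By uniqueness, $V=J_\varepsilon U$ depends only on $(z,h)$ and is odd in $z$. We prove four inequalities in turn.
\begin{enumerate}
\item On the half ball $\{z>0\}$, the function $u=V-U=\varepsilon\Delta V$ satisfies $u-\varepsilon\Delta u=\varepsilon\Delta U\le0$. It vanishes on $\{z=0\}$. On the spherical part of the boundary, $\partial_\nu u=-(zU_z+hU_h)/R\le0$. Hence $\Delta V\le0$.

\item Let $u=\xi\cdot\nabla V=zV_z+hV_h$. Since $\Delta u=\xi\cdot\nabla\Delta V+2\Delta V$, the previous step gives
\[
u-\varepsilon\Delta u=\xi\cdot\nabla U-2\varepsilon\Delta V\ge0
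\]
on the same half ball. Also $u$ vanishes on its whole boundary. Hence $zV_z+hV_h\ge0$.

\item Let $\mathcal R=\xi_2\partial_1-\xi_1\partial_2$. This vector field is tangent to $\partial B$, and it commutes with $\Delta$ and with $\xi\cdot\nabla$. So $\mathcal RV=J_\varepsilon(\mathcal RU)$. We have
\[
\mathcal RU=\frac{\xi_2}{h}\,(hU_z-zU_h).
\]
This is even in $z$, and so it is non-negative on the whole half ball $\{\xi_2>0\}$. Since $\mathcal RV$ vanishes on $\{\xi_2=0\}$ and has zero normal derivative on $\partial B$, we get $\mathcal RV\ge0$ on that half ball. That is, $hV_z-zV_h\ge0$.

\item On the quarter ball $\{\xi_1>0,\ \xi_2>0\}$, let $u=\partial_2V=(\xi_2/h)V_h$. Then $u-\varepsilon\Delta u=\partial_2U\le0$, and $u$ vanishes on both flat faces. On the spherical face, the Neumann condition and the previous step give
\[
R^2V_h=h\,(zV_z+hV_h)-z\,(hV_z-zV_h)\le0 .
\]
Hence $u\le0$, that is, $V_h\le0$.
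\end{enumerate}
Steps 1, 2 and 4 are the conditions in Equation \ref{eq:cone}.
\end{proof}

For the rest of this section $\Omega$ is $R$-strongly convex. Given $x\ne y$ and $c\in C$, let $w_c$ be the component of $x-c$ orthogonal to $\eta$, and put
\[
z=\tfrac12|x-y|,\qquad h_c=|w_c|,\qquad h=\max_{c\in C}h_c .
\]
Thus $h_c$ is the distance from $c$ to the line through $x$ and $y$. The second statement of the next lemma is the heart of the proof.

\begin{lem}\label{lem:push}
Let $x,y\in\bar\Omega$ be distinct.
\begin{enumerate}
\item We have $z^2+h^2\le R^2$ and $h=R-\delta(x,y)$.
\item Suppose that $x\in\partial\Omega$ has an outer normal $\nu$, and that $c\in C$ satisfies $h_c=h$. Move $x$ with velocity $-\nu$, keeping $y$ and $c$ fixed, and let a dot denote the initial right derivative. Then
\[
\dot z<0\qquad\text{and}\qquad \dot h_c\ge\frac hz\,\dot z .
\]
The same holds with the roles of $x$ and $y$ exchanged.
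\end{enumerate}
\end{lem}

\begin{proof}
The line through $x$ and $y$ meets the ball about $c$ in a chord of half-length $(R^2-h_c^2)^{1/2}$. This chord contains $x$ and $y$, so $z^2+h_c^2\le R^2$. Next, for a unit vector $\theta$ we have
\[
\max_{q\in\bar\Omega}\ip q\theta=R+\min_{c\in C}\ip c\theta .
\]
The inequality $\le$ holds by the definition of $C$, and Lemma \ref{lem:support} at a maximizing point gives equality. Taking maxima over unit vectors $\theta\perp\eta$, we find
\[
h=\max_{\theta}\max_{c\in C}\ip{x-c}{\theta}=\max_\theta\Big(R-\max_{q\in\bar\Omega}\ip{q-x}\theta\Big)=R-\delta(x,y).
\]

For the second statement, write $\nu=a\eta+\nu^\perp$ with $\nu^\perp\perp\eta$, and put $b=|\nu^\perp|$, so that $a^2+b^2=1$. Equation \ref{eq:support} gives $a\ge z/R>0$. We have
\[
\dot z=-\frac a2<0,\qquad\dot\eta=-\frac{\nu^\perp}{2z}.
\]
If $h=0$ then $\dot h_c\ge0$, and there is nothing more to prove. Suppose that $h>0$.

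The point $x-R\nu$ belongs to $C$, and its distance from the line is $Rb$. Since $h$ is the largest such distance,
\begin{equation}\label{eq:ab}
Rb\le h,\qquad\text{and therefore}\qquad Ra\ge\sqrt{R^2-h^2}.
\end{equation}
Put $s=\ip{c-y}{\eta}$, so that $h_c^2=|y-c|^2-s^2$. Because $|y-c|\le R$, we have $|s|\le\sqrt{R^2-h^2}$. The component of $c-y$ orthogonal to $\eta$ is $-w_c$, so $\dot s=\ip{w_c}{\nu^\perp}/(2z)$ and $|\dot s|\le hb/(2z)$. Differentiating $h_c^2$ gives $h\dot h_c=-s\dot s$. Using both parts of Equation \ref{eq:ab}, we conclude that
\[
|\dot h_c|\le\frac{b\sqrt{R^2-h^2}}{2z}\le\frac{(h/R)(Ra)}{2z}=-\frac hz\,\dot z .
\]
The quantities $z$ and $h_c$ are symmetric in $x$ and $y$, which gives the last assertion.
\end{proof}

We can now compare the mirror coupling in $\Omega$ with the process in the ball.

\begin{lem}\label{lem:timing}
Let $(X,Y)$ be the mirror coupling in $\Omega$, started from distinct points $x,y\in\bar\Omega$. Let $\xi$ be reflected Brownian motion in $B$, started from $(z,h,0,\dots,0)$. Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and non-decreasing with $\varphi(0)=0$; a jump at $0$ is allowed. Then for every $t>0$,
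\begin{equation}\label{eq:order}
\E\,\varphi\big(\tfrac12|X_t-Y_t|\big)\le\E\,\varphi\big(\xi^1_{t\wedge\tau^*}\big).
\end{equation}
The right side is non-decreasing in $z$ and non-increasing in $h$. In particular, taking $\varphi=\mathbb I_{(0,\infty)}$,
\[
\PP(\tau>t)\le G(t,z,h).
\]
\end{lem}

\begin{proof}
For $U\in\mathcal U$, define a function on $\bar\Omega\times\bar\Omega$ by
\[
\hat U(x,y)=U(z,h)=\min_{c\in C}U(z,h_c)\quad(x\ne y),\qquad\hat U(x,x)=0 .
\]
Let $V=J_\varepsilon U$, which lies in $\mathcal U$ by Lemma \ref{lem:cone}. Let $\Gamma$ be an independent exponential time of mean $2\varepsilon$. Our main task is to show that
\begin{equation}\label{eq:onestep}
\E\,\hat U(X_\Gamma,Y_\Gamma)\le\hat V(x,y).
\end{equation}

Extend $V$ to a smooth function on $\R^n$. After averaging over orthogonal maps of $w$, we may assume that the extension depends only on $(z,h)$. For $c\in C$ put $F_c(x,y)=V(z,h_c)$. Near any pair of distinct points we can choose a rotation $O_\eta$ that takes $\eta$ to the first basis vector and depends smoothly on $\eta$. Then $F_c=V(O_\eta(z\eta+w_c))$. So $F_c(x,y)$ is smooth in $(x,y,c)$ wherever $x\ne y$. These functions have two properties.
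\begin{enumerate}
\item \emph{The diffusion term.} For small $\zeta$, replacing $(x,y)$ by $(x+\zeta,y+m_\eta\zeta)$ leaves $\eta$ unchanged and adds $\zeta$ to $z\eta+w_c$. Hence, for distinct $x,y\in\bar\Omega$,
\begin{equation}\label{eq:interior}
\mathcal AF_c=(\Delta V)(z,h_c)=\frac{F_c-U(z,h_c)}{\varepsilon}\le\frac{F_c-\hat U}{\varepsilon}.
\end{equation}

\item \emph{The boundary terms.} Suppose that $\nu$ is an outer normal at $x\in\partial\Omega$, and that $c$ minimizes $F_c(x,y)$ over $C$. We claim that
\begin{equation}\label{eq:boundary}
-\ip{\nabla_xF_c}{\nu}=V_z\dot z+V_h\dot h_c\le0,
\end{equation}
where the derivatives of $V$ are evaluated at $(z,h_c)$. If $h_c=h$, then Lemma \ref{lem:push} and Equation \ref{eq:cone} give
\[
V_z\dot z+V_h\dot h_c\le\frac{\dot z}{z}\,(zV_z+hV_h)\le0 .
\]
If $h_c<h$, then the non-increasing function $V(z,\cdot)$ must be constant on $[h_c,h]$. So $V_h(z,h_c)=0$, and what remains is $V_z\dot z\le0$. The same argument applies when $y\in\partial\Omega$.
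\end{enumerate}

To apply It\^o's formula we smooth the minimum over $c$. Fix a probability measure $\pi$ whose support is $C$. For $\lambda>0$ put
\[
\Psi_\lambda=-\frac1\lambda\log\int_Ce^{-\lambda F_c}\,\pi(dc),\qquad
[g_c]_\lambda=\frac{\int_Cg_c\,e^{-\lambda F_c}\,\pi(dc)}{\int_Ce^{-\lambda F_c}\,\pi(dc)} .
\]
Then $\nabla\Psi_\lambda=[\nabla F_c]_\lambda$. The Hessian of $\Psi_\lambda$ is $[\nabla^2F_c]_\lambda$ minus $\lambda$ times a covariance matrix, so $\mathcal A\Psi_\lambda\le[\mathcal AF_c]_\lambda$. Also $\Psi_\lambda\ge0$ on $\bar\Omega\times\bar\Omega$.

For large $k$, let $S_k$ be the minimum of $k$ and the first time at which $|X-Y|\le1/k$. Apply Equation \ref{eq:ito} to $e^{-s/(2\varepsilon)}\Psi_\lambda(X_s,Y_s)$ on $[0,S_k]$, use Equation \ref{eq:interior}, and drop the non-negative terminal value. This gives
\begin{align*}
\E\int_0^{S_k}\frac{e^{-s/(2\varepsilon)}}{2\varepsilon}\,\hat U\,ds\le{}&\Psi_\lambda(x,y)+\E\int_0^{S_k}\frac{e^{-s/(2\varepsilon)}}{2\varepsilon}\big([F_c]_\lambda-\Psi_\lambda\big)\,ds\\
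&+\E\int_0^{S_k}e^{-s/(2\varepsilon)}\Big(\big[-\ip{\nabla_xF_c}{\nu^X_s}\big]_\lambda\,dL^X_s+\big[-\ip{\nabla_yF_c}{\nu^Y_s}\big]_\lambda\,dL^Y_s\Big),
\end{align*}
with all integrands evaluated at $(X_s,Y_s)$.

Now let $\lambda\to\infty$. At each fixed pair of distinct points, $\Psi_\lambda$ tends to $\hat V$, and the probability measures defining $[\cdot]_\lambda$ concentrate on the minimizers of $c\mapsto F_c$. Thus $[F_c]_\lambda-\Psi_\lambda\to0$. By Equation \ref{eq:boundary}, each boundary integrand has limit superior at most $0$. On $[0,S_k]$ all the integrands are bounded uniformly in $\lambda$, and $L^X_k,L^Y_k$ are integrable. The reverse Fatou lemma therefore gives
\[
\E\int_0^{S_k}\frac{e^{-s/(2\varepsilon)}}{2\varepsilon}\,\hat U(X_s,Y_s)\,ds\le\hat V(x,y).
\]
Since $S_k\uparrow\tau$, and $\hat U(X_s,Y_s)=0$ for $s\ge\tau$, Equation \ref{eq:onestep} follows. It also holds trivially when $x=y$.

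We turn to Equation \ref{eq:order}. Extend $\varphi$ to an odd function on $\R$, and assume first that this extension is smooth. Then $U(z,h)=\varphi(z)$ belongs to $\mathcal U$. Take $\varepsilon=t/(2m)$, and let $\Gamma_m$ be a sum of $m$ independent exponential times of mean $t/m$, independent of the processes. Applying Equation \ref{eq:onestep} $m$ times, with the Markov property and Lemma \ref{lem:cone}, we obtain
\[
\E\,\varphi\big(\tfrac12|X_{\Gamma_m}-Y_{\Gamma_m}|\big)\le(J_\varepsilon^mU)(z,h)=\E\,\varphi(\xi^1_{\Gamma_m}).
\]
As $m\to\infty$ we have $\Gamma_m\to t$ in probability. By continuity of the paths,
\begin{equation}\label{eq:odd}
\E\,\varphi\big(\tfrac12|X_t-Y_t|\big)\le\E\,\varphi(\xi^1_t).
\end{equation}
The right side is a pointwise limit of members of $\mathcal U$, so it has the stated monotonicity in $z$ and $h$.

For a general $\varphi$, first replace $\varphi(r)$ by $\min(\varphi(r),kr)$ for $r\ge0$. The odd extension is now Lipschitz, and its derivative is non-negative, even, and non-increasing in $|r|$. Convolution with a centered Gaussian density preserves these properties and makes the function smooth. Letting the variance tend to $0$, and then $k\to\infty$, bounded convergence gives Equation \ref{eq:odd} and the monotonicity for $\varphi$.

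Finally, $\E[\varphi(\xi^1_t);\tau^*\le t]=0$, by the strong Markov property and the symmetry of $B$. So the right side of Equation \ref{eq:odd} equals $\E\,\varphi(\xi^1_{t\wedge\tau^*})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The statements about $z$ and $h$ are in Lemma \ref{lem:push}. The coupled processes agree after time $\tau$, so Lemma \ref{lem:timing} gives
\[
\tv{p(t,x,\cdot)-p(t,y,\cdot)}\le\PP(\tau>t)\le G(t,z,h)\le G(t,z,0).
\]

Suppose that $\Omega=B$ and $|x|=|y|$. Then $C=\{0\}$, and after an orthogonal change of coordinates $x=(z,h,0,\dots,0)$ and $y=(-z,h,0,\dots,0)$. Let $A$ be the half ball on which the first coordinate is positive. By symmetry,
\[
p(t,x,A)-p(t,y,A)=\E\big[\sgn\xi^1_t\ \big|\ \xi_0=x\big]=G(t,z,h).
\]
So the first inequality in Equation \ref{eq:main} is an equality. Taking $x$ and $y$ antipodal on $\partial B$, and using the monotonicity of $G$, we get $D_B(t)=G(t,R,0)$. The first inequality in Equation \ref{eq:worst} holds because $\sigma=\int p(t,y,\cdot)\,\sigma(dy)$. The others follow from Equation \ref{eq:main}, the monotonicity of $G$, and $d\le2R$.

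It remains to treat the case of equality. The function $\E[\sgn\xi^1_t\mid\xi_0=\cdot\,]$ solves the heat equation inside $B$, so it is real-analytic there for each $t>0$. On the first axis it vanishes at $0$. It is positive for $0<z<R$, since $\xi$ can remain near its starting point until time $t$. Hence the non-decreasing function $z\mapsto G(t,z,0)$ is constant on no interval, and so it is strictly increasing. If $D_\Omega(t)=D_B(t)$, Equation \ref{eq:worst} now forces $d=2R$. Only one closed ball of radius $R$ contains two given points at distance $2R$. Thus $C$ is a single point, and $\bar\Omega$ is that ball.
\end{proof}

The other choices of $\varphi$ in Lemma \ref{lem:timing} give exact comparisons too. For probability measures $\mu,\mu'$, let $\mathcal W_\varphi(\mu,\mu')$ be the infimum of $\E\,\varphi(|X-Y|/2)$ over all couplings with $X\sim\mu$ and $Y\sim\mu'$. The choice $\varphi(r)=2r$ gives the Wasserstein distance $W_1$.

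\begin{cor}\label{cor:transport}
Let $\Omega,x,y,z,h$ be as in Theorem \ref{thm:main}, and let $\varphi$ be as in Lemma \ref{lem:timing}. Put $x^*=(z,h,0,\dots,0)$ and $y^*=(-z,h,0,\dots,0)$, and let $p_B$ denote the transition measures in $B$. Then for every $t>0$,
\[
\mathcal W_\varphi\big(p(t,x,\cdot),\,p(t,y,\cdot)\big)\le\mathcal W_\varphi\big(p_B(t,x^*,\cdot),\,p_B(t,y^*,\cdot)\big).
\]
\end{cor}

\begin{proof}
The odd extension of $\varphi$ satisfies $\varphi(a)-\varphi(b)\le2\varphi(|a-b|/2)$ for all real $a,b$. This follows from concavity when $a$ and $b$ have opposite signs, and from subadditivity otherwise. Apply this to the first coordinates in any coupling of the two measures in $B$. By symmetry, the right side of the corollary is at least $\E[\varphi(\xi^1_t)\mid\xi_0=x^*]$. By Equation \ref{eq:odd}, the left side is at most this number.
\end{proof}

\section{Application of the synchronous coupling}

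Throughout this section $0<d\le2R$ and $\Lambda=(n-1)d/R$. The upper bound combines two familiar ideas. Boundary curvature contracts distances in proportion to the local time, as in \cite{hsu,wang}. A transport map onto the ball shows that local time accumulates quickly; this is the device behind Gromov's proof of the isoperimetric inequality, in the form presented in \cite{fmp}.

\begin{lem}\label{lem:upper}
If $\Omega$ is $R$-strongly convex and has diameter at most $d$, then
\[
D_\Omega(t)\le7\sqrt\Lambda\,e^{-\Lambda t/d^2}\qquad\text{for }t\ge\frac{d^2}{2\Lambda}.
\]
\end{lem}

\begin{proof}
Let $X$ and $Y$ be driven by the same Brownian motion. Equation \ref{eq:support} gives
\[
d|X_t-Y_t|^2\le-R^{-1}|X_t-Y_t|^2\,(dL^X_t+dL^Y_t),
\]
and hence
\begin{equation}\label{eq:sync}
|X_t-Y_t|\le d\,\exp\Big(-\frac{L^X_t+L^Y_t}{2R}\Big).
\end{equation}

Fix $d'>d$, and let $\Omega'$ be an open convex neighborhood of $\bar\Omega$ of diameter at most $d'$. By the theorems of Brenier and McCann \cite{brenier,mccann}, there is a convex function whose gradient carries the uniform law on $\Omega'$ to the uniform law on the unit ball. Its Hessian determinant equals the ratio of the two volumes almost everywhere. By the isodiametric inequality this ratio is at least $(2/d')^n$. The inequality of arithmetic and geometric means then shows that its distributional Laplacian is at least $2n/d'$ on $\Omega'$. After mollifying, we obtain a smooth function $\psi$ near $\bar\Omega$ with
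\[
|\nabla\psi|\le1,\qquad\Delta\psi\ge2n/d'.
\]
By It\^o's formula,
\[
\exp\left(\Big(\frac{n}{Rd'}-\frac1{2R^2}\Big)t-\frac{L^X_t+\psi(X_t)}{R}\right)
\]
is a supermartingale. The oscillation of $\psi$ on $\bar\Omega$ is at most $d\le2R$, and $1/(2R^2)\le1/(Rd)$. Letting $d'\downarrow d$, we obtain
\[
\E\,e^{-L^X_t/R}\le e^{2-\alpha t},\qquad\alpha=\frac{n-1}{Rd}=\frac\Lambda{d^2}.
\]
The same bound holds for $Y$. Equation \ref{eq:sync} and the Cauchy--Schwarz inequality give $\E|X_t-Y_t|\le d\,e^{2-\alpha t}$.

Run this coupling until time $t-s$, and then use statement 3 of Lemma \ref{lem:rbm} for the remaining time $s$. The result is
\[
D_\Omega(t)\le\frac{d\,e^{2-\alpha(t-s)}}{\sqrt{2\pi s}}.
\]
Take $s=1/(2\alpha)$, and note that $e^{5/2}/\sqrt\pi<7$.
\end{proof}

For the lower bound we use a set shaped like a barrel, whose staves have curvature exactly $1/R$. The estimate follows Wilson's method \cite{wilson}, with a subsolution in place of an eigenfunction.

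\begin{lem}\label{lem:lower}
Let $0<\varepsilon\le1/8$, and put
\[
\ell=\varepsilon d,\qquad\gamma=\frac{\pi^2}{8\ell^2}+\frac{\Lambda}{(1-12\varepsilon^2)d^2}.
\]
There is an $R$-strongly convex set $\Omega\subset\R^n$ of diameter at most $d$ such that $\tmix(\Omega)\ge t$ whenever $16\,t\,e^{2\gamma t}<\ell^2$.
\end{lem}

\begin{proof}
Put $\rho=(d^2/4-\ell^2)^{1/2}$, and let
\[
\Omega=\Big\{(s,w)\in\R\times\R^{n-1}:\ s^2+(|w|+R-\rho)^2<R^2,\ \ s^2+|w|^2<d^2/4\Big\}.
\]
The first condition describes the intersection of the balls of radius $R$ with centers $(0,c')$, $|c'|=R-\rho$. The second describes a ball of radius $d/2\le R$. So $\Omega$ is $R$-strongly convex, with diameter at most $d$.

For $|s|\le\ell$ the first condition implies the second. On this part of the boundary,
\begin{equation}\label{eq:stave}
|w|=\rho-R+\sqrt{R^2-s^2}\ge\rho-\frac{\ell^2}R\ge\frac d2(1-8\varepsilon^2),\qquad\sqrt{R^2-s^2}\ge R(1-4\varepsilon^2).
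\end{equation}
In particular $(\ell,0)\in\Omega$.

Let $g(s)=\sin(\pi s/(2\ell))$ for $|s|\le\ell$, and $g(s)=\sgn s$ otherwise. Define
\[
f(s,w)=g(s)\,e^{-\beta|w|^2},\qquad\beta=\frac1{(1-12\varepsilon^2)Rd}.
\]
Since $g'$ is Lipschitz, It\^o's formula applies to $f$. On $\{s>0\}$ we have $\frac12\Delta f\ge-\gamma f$ almost everywhere. We also have $\ip{\nabla f}\nu\le0$ for every outer normal $\nu$ at a boundary point with $s>0$. To see this, consider two cases.
\begin{enumerate}
\item If $s\ge\ell$, then $\nabla f=-2\beta f\cdot(0,w)$. Moreover $\ip{(0,w)}\nu\ge0$, because $(s,0)\in\bar\Omega$.
\item If $0<s<\ell$, then $R\nu=(s,\sqrt{R^2-s^2}\,w/|w|)$. Using $sg'(s)\le g(s)$ and Equation \ref{eq:stave},
\[
R\ip{\nabla f}\nu\le f\cdot\Big(1-2\beta|w|\sqrt{R^2-s^2}\Big)\le0 .
\]
\end{enumerate}

Start $X$ at $(\ell,0)$, where $f=1$. The process $e^{\gamma t}f(X_t)$, stopped when $X$ reaches $\{s=0\}$, is a submartingale. Paths that have reached $\{s=0\}$ contribute nothing to $\E f(X_t)$, by symmetry. Hence $\E f(X_t)\ge e^{-\gamma t}$.

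On $\Omega$ we have $|\nabla f|\le\pi/(2\ell)+\beta d\le2/\ell$. Statement 2 of Lemma \ref{lem:rbm} and Chebyshev's inequality give
\[
\PP\big(f(X_t)\le0\big)\le4\,t\,e^{2\gamma t}/\ell^2 .
\]
If $16\,t\,e^{2\gamma t}<\ell^2$, this is less than $1/4$, whereas $\sigma(f\le0)=1/2$. So the distance to $\sigma$ exceeds $1/4$ at time $t$, and hence at all earlier times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Statement 3 of Lemma \ref{lem:rbm} gives $T(n,R,d)\le8d^2/\pi$ for every $\Lambda$. For $\Lambda\ge1$, Lemma \ref{lem:upper} gives
\[
T(n,R,d)\le\frac{d^2}\Lambda\Big(\frac12\log\Lambda+\log28\Big).
\]
This proves both upper bounds.

For $u\ge1$, let $\vartheta(u)>0$ solve $16\vartheta e^{2\vartheta}=u$. Then $\vartheta(u)$ is comparable to $\log(1+u)$, and $\vartheta(u)\sim\frac12\log u$ as $u\to\infty$. By Lemma \ref{lem:lower},
\[
T(n,R,d)\ge\frac{\vartheta(\gamma\ell^2)}\gamma,\qquad\gamma\ell^2=\frac{\pi^2}8+\frac{\varepsilon^2\Lambda}{1-12\varepsilon^2}.
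\]
For $\varepsilon=1/8$ this lower bound is comparable to $d^2\log(2+\Lambda)/(1+\Lambda)$, and so to $d^2\log(1+\Lambda)/\Lambda$. For any fixed $\varepsilon$, it is asymptotic to $\frac12(1-12\varepsilon^2)\,d^2\Lambda^{-1}\log\Lambda$ as $\Lambda\to\infty$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\section{Conclusions}

Under a bound on the diameter, the mirror coupling is controlled by one coordinate, and the comparison set is an interval. Under a lower bound on the curvature it is controlled by two coordinates, and the comparison set is the ball. This gives a positive answer to Loper's two questions for strongly convex sets. It says nothing new about sets with flat faces, such as polytopes.

The exact statement in Theorem \ref{thm:main} concerns the distance between two transition measures. We have not proved that the ball also maximizes $\sup_x\tv{p(t,x,\cdot)-\sigma}$ at every time; we only know this within a factor of 2. The same question can be asked for relative entropy and for the supremum of the density with respect to $\sigma$. Our argument is exact because the mirror coupling of two symmetric points in the ball is maximal, and we know of no substitute for this fact when one of the two laws is $\sigma$.

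It would also be interesting to know whether Theorem \ref{thm:main} holds on compact manifolds with non-negative sectional curvature whose boundary has principal curvatures at least $1/R$. That is the setting of \cite{xx}. The main obstacle is the second coordinate, whose definition uses the parallelism of Euclidean space.

\end{document}
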